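# Coherence time of global oscillations in noisy networks of inhibitory integrate-and-fire neurons with a fixed number of connections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the collective oscillation of $N$ inhibitory leaky integrate-and-fire neurons keeps its phase, with no mean-field or Poisson approximation. The neurons are driven above threshold, start in synchrony, and have a fixed number of reciprocal, delayed connections on a homogeneous graph. The noise is bounded and is renewed at each spike. As long as no neuron slips out of the cycle, the exponentials of the spike times obey exactly the linear recursion of a directed polymer.

We control the slips and prove that the collective phase converges to a Brownian motion. The coherence time is proportional to $(1-\kappa)N$, where $\kappa$ is an explicit function of the noise and the wiring, assumed smaller than 1. For any nondegenerate noise of amplitude $\varepsilon\to0$, this holds on two-dimensional periodic lattices, where $\kappa$ grows as $\ln N$, and in dimension $d\ge3$ for up to $\exp(\exp(c/\sqrt\varepsilon))$ neurons.

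For a particular weak noise, in which fluctuations of the reset and of the synapses partly compensate, slips never occur. The law then holds at fixed noise as $N\to\infty$, on lattices with $d\ge3$ and, if the delay is long, on expander graphs. With this noise the infinite lattice oscillates for ever when $d\ge3$. The results carry over to networks of winner-take-all groups, whose cells fire irregularly at an arbitrarily small fraction of the population frequency.

## 1 Introduction

Fast rhythms can be synchronized between distant cortical sites (Gray et al 1989), yet they often lose their phase within a few cycles (Burns et al 2011). Whether a rhythm can act as a clock depends on its coherence time, and on how this time changes as the network grows.

Brunel and Hakim (1999) addressed this question for a sparse network of $N$ inhibitory integrate-and-fire (IF) neurons with delayed synapses. They predicted that the phase of the oscillation diffuses, and that the coherence time grows linearly with $N$ at a fixed number $C$ of connections per neuron. Their calculation treats spike trains as Poisson processes and neglects the correlations due to the fixed wiring. They proposed spatially extended networks and long range synchrony as a next step.

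The theorems known to us concern other situations.

- Without noise, the stability of synchrony under delayed inhibition is well understood (Gerstner et al 1996, Timme et al 2002, 2006).
- With noise, the work on IF networks deals mostly with the mean-field equation (Carrillo and Roux 2025, Rieutord and Salort 2026).
- Phase diffusion on the time scale $N$ has been proved for all-to-all coupled diffusions (Bertini et al 2014, Luçon and Poquet 2021).
- Periodic states on lattices have been built from rotation-invariant spin models (Maes and Shlosman 2011, Jahnel and Külske 2014).

For general locally coupled oscillators there is a non-rigorous theory. It describes the phase as a growing interface and predicts lasting oscillations only above two dimensions (Grinstein et al 1993). We know of no earlier theorem giving the coherence time of a noisy spiking network with a bounded number of connections.

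Our aim is to establish, for the spiking network itself:

i) conditions under which the coherence time is proportional to $N$, with its exact prefactor;

ii) conditions under which local connections sustain a global oscillation indefinitely.

The starting point is that the spike times $T$ satisfy a linear recursion in the variables $e^{T/\tau}$, where $\tau$ is the membrane time constant. Mostafa (2018) used such variables in feedforward networks, and Timme et al (2006) observed that the stability matrix of leaky IF neurons does not depend on the order of the inputs. With noise, the recursion is that of a directed polymer in a random environment. It is valid only while every pulse arrives in the proper cycle, and the main new difficulty is to show that this remains true in a very large network.

From polymer theory we borrow the second moment method (Imbrie and Spencer 1988, Bolthausen 1989), the logarithmic scaling in two dimensions (Caravenna et al 2017), and the use of concentration for lower tails (Carmona and Hu 2002). Gu and Komorowski (2024) proved a related central limit theorem on a torus of fixed size.

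Our regime differs from that of Brunel and Hakim. The noise is bounded rather than white, connections are reciprocal, and each neuron fires once per cycle. Irregular firing at low rates is recovered in Section 4 with an additional local inhibition.

Section 2 defines the model and Section 3 states the results. The longer proofs are in the appendices.

## 2 Description of the network

The neurons are the vertices of a connected Cayley graph of degree $C$. We write $y\sim x$ for neighbours and $Au(x)=C^{-1}\sum_{y\sim x}u(y)$. There are two main examples.

- A *lattice* is $\mathbb Z^d$ or a torus $(\mathbb Z/L\mathbb Z)^d$ with $L$ large. Here $x\sim x+v$, for $v$ in a fixed finite symmetric set of nonzero vectors generating $\mathbb Z^d$.
- *Expanders* are finite graphs for which the spectral gap of $A$ stays bounded below as $N\to\infty$. They represent sparse wiring without geometry.

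Let $T_n(x)$ be the time of the $n$-th spike of neuron $x$. All neurons fire at $T_0(x)=0$, with no earlier pulse in transit. After its $n$-th spike, $x$ is reset to $R_n(x)$. Its potential then obeys
$$\tau\dot V=\mu_n(x)-V \tag{1}$$
between pulses, until it reaches the threshold $\theta_n(x)$. The $k$-th spike of a neighbour $y$ reaches $x$ after a delay $\delta_k(x,y)>0$ and lowers $V$ by $J_k(x,y)>0$. We assume $R_n<\theta_n<\mu_n$.

Without noise these quantities have fixed values $V_r,\mu,\theta,\delta,J$. We require that the period of an isolated neuron exceed the delay:
$$T_f:=\tau\ln\frac{\mu-V_r}{\mu-\theta}>\delta .$$
This allows $\delta\ll\tau$ and a network period of a few $\delta$.

With noise, the collections $\big(R_n(x),\mu_n(x),\theta_n(x),(J_n(x,y),\delta_n(x,y))_{y\sim x}\big)$ are independent and identically distributed over $(x,n)$. Their law is invariant under permutations of the $C$ synapses. Set
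$$a_n(x)=\frac{\mu_n(x)-R_n(x)}{\mu_n(x)-\theta_n(x)},\qquad b_n(x,y)=\frac{J_n(x,y)\,e^{\delta_n(x,y)/\tau}}{\mu_n(x)-\theta_n(x)} .$$
The noise has *amplitude* $\varepsilon$ if $a_n$, $b_n$ and $\delta_n$ always lie within a factor $e^{\pm\varepsilon/2}$ of their noise-free values.

Define the reference period $T_*$ by $e^{T_*/\tau}=E[a_n(x)+\sum_{y\sim x} b_n(x,y)]$. Let $M_n$ be the matrix with entries $e^{-T_*/\tau}a_n(x)$ on the diagonal and $e^{-T_*/\tau}b_n(x,y)$ for $y\sim x$. Its rows are independent, and
$$P:=EM_n=(1-p)I+pA,\qquad e^{-\varepsilon}P\le M_n\le e^{\varepsilon}P \tag{2}$$
entrywise, with $0<p<1$. Let $\sigma^2$ be the variance of a row sum of $M_n$. For weak noise, $\tau\sigma$ is to first order the jitter of one interspike interval when the neighbours are synchronous.

One noise plays a special role. In *compensated noise* with parameter $0<\rho<1$, the drive, threshold and delay are fixed, and
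$$R_n(x)=V_r+\xi_n(x),\qquad J_n(x,y)=J+\frac{\rho\,e^{-\delta/\tau}}{C}\,\xi_n(x), \tag{3}$$
where $\xi_n(x)$ is centred and not identically zero. A neuron with a higher reset thus receives stronger inhibition, as if the synaptic driving force were evaluated at the reset potential. The compensation is only partial, so $\sigma>0$.

## 3 An analysis of the network dynamics

A rough argument suggests the answer. In each cycle the collective phase receives the average of $N$ independent jitters, with variance $\sigma^2/N$ in units of $\tau^2$. But a late spike has more weight than an early one, and each jitter changes the weights of the jitters that follow it nearby. If this feedback has total strength $\kappa$, the variance is multiplied by $1+\kappa+\kappa^2+\cdots$. We now make this exact.

### 3.1 Linear dynamics of the spike times

Define
$$Z_0=1,\qquad Z_{n+1}=M_nZ_n,\qquad t_n(x)=nT_*+\tau\ln Z_n(x). \tag{4}$$
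Thus $Z_n(x)$ is a sum over paths of products of random weights, that is, a polymer partition function. We say that there is *no slip in cycle $n$* if, for all neighbours $x,y$,
$$0<t_n(y)+\delta_n(x,y)-t_n(x)<\tau\ln a_n(x). \tag{5}$$

**Proposition 1.** *If there is no slip in cycles $0,\dots,n_*$, then $T_n(x)=t_n(x)$ for all $x$ and all $n\le n_*$.*

*Proof.* By (4), $t_{n+1}(x)>t_n(x)+\tau\ln a_n(x)$. So (5) places the $n$-th pulse of each neighbour inside $(t_n(x),t_{n+1}(x))$. Inhibition only lowers $V$, so a neuron cannot fire within $\tau\ln a_n$ of its $n$-th spike. This has two consequences. First, all the $n$-th pulses reach $x$ before it can fire again. Second, by (5) with $x$ and $y$ exchanged, spikes of $y$ with index above $n_*$ are emitted after $t_{n_*}(x)$.

Suppose the neighbours of $x$ fire at the times (4). After the last $n$-th pulse, the potential of $x$ is
$$V(t)=\mu_n-(\mu_n-R_n)e^{-(t-t_n(x))/\tau}-\sum_{y\sim x}J_n(x,y)e^{-(t-t_n(y)-\delta_n(x,y))/\tau}.$$
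It reaches $\theta_n$ when $e^{t/\tau}=a_ne^{t_n(x)/\tau}+\sum_yb_ne^{t_n(y)/\tau}$, that is, at $t=t_{n+1}(x)$. Induction over time windows shorter than the smallest delay completes the proof. ∎

### 3.2 Absence of slips

For a general bounded noise, neighbouring spike times could a priori drift apart. The next theorem limits this, for every realization of the noise.

**Theorem 1.** *Fix the noise-free parameters and, in (a) and (b), a lattice wiring in any dimension $d\ge1$.*

*(a) There is $c>0$ such that no slip ever occurs on the torus of side $L$ if $\sqrt\varepsilon\,\ln L\le c$.*

*(b) There are $\rho_0<1$ and $\varepsilon_0>0$ such that compensated noise with $\rho\ge\rho_0$ and $\varepsilon\le\varepsilon_0$ never produces a slip, on $\mathbb Z^d$ or on any of its tori.*

*(c) On any of our graphs, compensated noise never produces a slip provided that $\delta>\tau\ln(C/\rho)$ and that $\tau\ln a_n(x)>\delta+\tau\ln(C/\rho)$ always holds.*

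The proof is in Appendix A. It rests on two facts. On a lattice, halving the length scale raises the largest slope of $\ln Z_n$ by only $O(\sqrt\varepsilon)$. Compensated noise preserves the inequality $Z_n\ge\rho AZ_n$.

### 3.3 Phase diffusion and coherence time

Consider a finite network, and write $\langle u\rangle=N^{-1}\sum_xu(x)$. Let $\mathbf 1_y$ be the indicator of the site $y$, and set
$$\Gamma_x(u)=\operatorname{Var}\sum_yM_n(x,y)u(y),\qquad q_j=\sum_x\Gamma_x(P^j\mathbf 1_y),\qquad g_j=P^{2j}(x,x).$$
By homogeneity, $q_j$ and $g_j$ do not depend on the site. The feedback strength and the associated Green sum are
$$\kappa_N=\sum_{j\ge0}\Big(q_j-\frac{\sigma^2}N\Big),\qquad G_N=\sum_{j\ge0}\Big(g_j-\frac1N\Big). \tag{6}$$

With $\omega=2\pi/T_*$, define the collective phase and the complex amplitude of the global activity in cycle $n$ by
$$\phi_n=\ln\big\langle e^{(T_n-nT_*)/\tau}\big\rangle,\qquad F_n=\big\langle e^{i\omega T_n}\big\rangle .$$
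We observe them at the cycles $n_t=\lfloor tN/\sigma^2\rfloor$. If some neuron has no $n$-th spike, both are set to zero.

**Theorem 2.** *Let $N\to\infty$ with $C$ and the noise-free parameters fixed, in one of the following cases.*

*(i) Tori with $d\ge3$, and any noise such that $\varepsilon\to0$, $\sigma/\varepsilon$ is bounded below, and $\sqrt\varepsilon\,\ln\ln N\le c$. Here $c>0$ depends only on the wiring and the noise-free parameters, and $\kappa=0$.*

*(ii) Tori with $d=2$, and any noise such that $\sigma/\varepsilon$ is bounded below and $\sigma^2G_N\to\kappa<1$.*

*(iii) Tori with $d\ge3$ or expanders, and a fixed compensated noise covered by Theorem 1(b) or (c), such that $\kappa_N\to\kappa<1$.*

*Then, for each $t>0$, the probability of a slip up to cycle $n_t$ tends to zero, and the offsets $T_{n_t}(x)-n_tT_*-\tau\phi_{n_t}$ are tight. With $B$ a standard Brownian motion,*
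$$\phi_{n_t}\ \Longrightarrow\ \frac{B_t}{\sqrt{1-\kappa}}-\frac{t}{2(1-\kappa)} \tag{7}$$
*in law, uniformly on bounded intervals. For $0<t<t'$,*
$$E\big[F_{n_{t'}}\overline{F_{n_t}}\big]=|\mathcal A_N|^2\exp\Big(-\frac{\omega^2\tau^2+i\omega\tau}{2(1-\kappa)}(t'-t)\Big)+o(1), \tag{8}$$
*where $\mathcal A_N$ does not depend on $t,t'$ and satisfies*
$$|\mathcal A_N-1|\le(4+2\omega\tau)\Big(\frac{\sigma^2G_N}{1-\kappa}\Big)^{1/2}+o(1). \tag{9}$$

The proof occupies Appendices B and C. Equation (8) describes an exponentially damped oscillation, with coherence time
$$\tau_c=(1-\kappa)\,N\,\frac{T_*^3}{2\pi^2\tau^2\sigma^2}. \tag{10}$$
In case (i) the amplitude $\mathcal A_N$ tends to 1. In the other cases, (9) keeps it away from zero when $\sigma^2G_N$ is small. For larger values (7) still holds, but we do not bound the amplitude from below.

In three dimensions, local connections therefore realize the full gain of averaging over $N$ neurons, up to sizes doubly exponential in $\varepsilon^{-1/2}$.

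In a sheet with nearest-neighbour wiring, the eigenvalues of $P^2$ behave as $1-p|k|^2/2$ at small wave vector $k$. Hence $G_N\sim\ln N/(2\pi p)$, and the prefactor in (10) is asymptotically
$$1-\frac{\ln N}{\ln N_c},\qquad N_c=e^{2\pi p/\sigma^2}.$$
The theorem covers $N\le N_c^{\alpha}$ for every $\alpha<1$.

Case (iii) gives the linear law of Brunel and Hakim in their order of limits, $N\to\infty$ at fixed $C$ and fixed noise. There $\Gamma_x(u)=\sigma^2(1-\rho)^{-2}(u-\rho Au)(x)^2$, so
$$\kappa_N=\frac{\sigma^2}{(1-\rho)^2}\,\frac1N\sum_{z\ne1}\frac{(1-\rho z)^2}{1-(1-p+pz)^2},$$
where $z$ runs over the eigenvalues of $A$. The fixed wiring thus changes the coherence time by a factor that does not tend to 1 as $C/N\to0$.

### 3.4 Long range synchrony in the infinite lattice

**Theorem 3.** *Consider $\mathbb Z^d$ with $d\ge3$, and compensated noise with $\rho\ge\rho_0$ and $\varepsilon$ small enough. As $n\to\infty$, the field*
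$$\big(T_{n+k}(x)-(n+k)T_*\big)_{k\ge0,\ x\in\mathbb Z^d}$$
*converges in finite-dimensional distributions to a real-valued field that is stationary in $k$ and $x$. For each $n$, the average of $e^{i\omega T_n(x)}$ over growing boxes converges almost surely to a deterministic number $F_n$. The sequence $F_n$ converges, and $\sup_n|F_n-1|\le K\varepsilon$ for a constant $K$.*

The global oscillation has period exactly $T_*$ and is never damped, although the neurons interact only through delayed inhibitory pulses with a bounded number of neighbours. The proof is in Appendix D.

## 4 Extensions

### 4.1 Irregular firing at low rates

Replace each neuron by a group of $Q$ cells that share its drive, threshold and incoming pulses. When one cell fires, its spike goes to the neighbouring groups. An instantaneous local inhibition then resets all $Q$ cells to independent potentials with a common continuous law. This is an extreme form of the winner-take-all mechanism discussed by de Almeida et al (2009). Let $R_n(x)$ be the largest of the $Q$ resets. We assume that the labels of the cells are independent of the shared noise, which may depend on $R_n(x)$ as in (3).

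**Proposition 2.** *The spike times of the groups follow the model of Section 2, so Theorems 1–3 apply under the same hypotheses. A given cell takes part in each spike of its group with probability $1/Q$, independently over spikes and independently of the group spike times.*

*Proof.* The difference between two potentials in a group decays exponentially and keeps its sign. So the cell with the largest reset fires next, and its trajectory is that of Section 2. By symmetry, its label is uniform and independent of the reset value. ∎

In the absence of slips, a cell therefore waits a geometric number of cycles between spikes, with mean $Q$ and coefficient of variation $\sqrt{1-1/Q}$. For large $Q$, single cells fire slowly and almost as Poisson processes, while the population oscillates at frequency $1/T_*$.

### 4.2 Rings

If only the threshold is noisy, each row of $M_n$ is the corresponding row of $P$ times an independent random factor. Equation (4) is then the standard lattice polymer. On a ring, Theorem 1(a) allows $\varepsilon$ of order $(\ln L)^{-2}$, far above the level $L^{-1/2}$ at which $\sigma^2G_N$ becomes of order one. The spike times thus equal the polymer free energies for all time, even in a strongly nonlinear regime. We do not compute the coherence time there.

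## 5 Conclusion

We have shown that a noisy inhibitory IF network can be solved without averaging over its connections. In the three cases of Theorem 2, the collective phase diffuses and the coherence time is given by (10). The wiring enters through one number $\kappa$, which measures how strongly timing fluctuations feed back on themselves. With compensated noise, local connections in three dimensions sustain a global oscillation indefinitely.

Three questions remain open.

- We prove nothing about coherence when $\kappa\ge1$. The vanishing of the prefactor in (10) suggests that the linear law fails there.
- For a general noise of fixed amplitude, our control of slips ends at a doubly exponential size. Going further requires understanding how the network repairs a slip.
- The regime of Brunel and Hakim, where white noise alone makes neurons skip cycles, is not covered.

## Appendix

Throughout, $K$ denotes constants independent of $N$ and $n$ whose value may change from line to line. They are uniform for $p$ in a compact subset of $(0,1)$.

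### A. Absence of slips

On a lattice, regard functions on a torus as periodic functions on $\mathbb Z^d$. Put $h_n=\ln Z_n$ and
$$S_n(r)=\sup_{x,v}\frac{|h_n(x+rv)-h_n(x)|}{r},$$
where $v$ runs over the connection vectors.

**Lemma 1.** *There are $\eta_0>0$ and $K$ such that, for small $\varepsilon$, the condition $S_m(1)\le\eta_0$ for all $m<n$ implies*
$$S_n(r)\le S_n(2r)+K\sqrt\varepsilon\qquad\text{for all integers } r\ge1 .$$

A logarithmic loss similar to the one this lemma produces was found for Hamilton–Jacobi equations with bounded potentials by Khanin et al (2005).

*Proof.* Let $l=\lceil r/\sqrt\varepsilon\,\rceil$. If $n\le l$, then $|h_n|\le\varepsilon l$ by (2), so $S_n(r)\le4\sqrt\varepsilon$. Otherwise put $f=Z_{n-l}$ and $u=P^lf$. Then $|h_n-\ln u|\le\varepsilon l$. We show that $\ln u$ is almost convex along $v$.

Let $L_v$ be the walk with steps $-v,0,v$ of probabilities $\frac14,\frac12,\frac14$. Choose $\chi\in(0,1)$, independent of $v$, such that $P-\chi L_v\ge0$. Among $l$ steps of $P$, a binomial$(l,\chi)$ number $j$ are then steps of $L_v$. Given $j$, these steps add up to $Xv$, where $X$ has law
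$$\pi_j(k)=4^{-j}\binom{2j}{j+k}.$$
The other steps add up to a vector $Y$, independent of $X$ given $j$. Thus $u(x)=Ef(x+Y+Xv)$.

Call an outcome *good* if $j\ge\chi l/2$ and $|X|\le j/4$. The bounds of Chernoff and Hoeffding give
$$\Pr(\text{not good})\le e^{-\chi l/8}+2e^{-\chi l/32}\le3e^{-\chi l/32}.$$
Take $\eta_0=\chi/128$. Within $l$ steps of a point, $f$ changes by a factor at most $e^{\pm\eta_0l}$. So the outcomes that are not good contribute at most a fraction $3e^{-\chi l/64}$ of $u(x+rv)$. This fraction is below $\frac12$ for small $\varepsilon$.

For $|k|\le j/2$,
$$\ln\frac{\pi_j(k)^2}{\pi_j(k+1)\pi_j(k-1)}=\ln\frac{(j+k+1)(j-k+1)}{(j+k)(j-k)}\le\frac4j .$$
For good outcomes and small $\varepsilon$ we have $r\le j/4$. Summing these second differences gives, for $|k|\le j/4$,
$$\pi_j(k)\le e^{2r^2/j}\sqrt{\pi_j(k+r)\,\pi_j(k-r)} .$$
Multiply by $f(x+Y+(k+r)v)$, sum over good outcomes and apply the Cauchy–Schwarz inequality. The good part of $u(x+rv)$ is at most $e^{4r^2/(\chi l)}\sqrt{u(x)\,u(x+2rv)}$. Therefore
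$$h_n(x+rv)-h_n(x)\le\tfrac12\big[h_n(x+2rv)-h_n(x)\big]+2\varepsilon l+\frac{4r^2}{\chi l}+6e^{-\chi l/64}.$$
The last three terms total at most $Kr\sqrt\varepsilon$. The set of vectors $v$ is symmetric, so the same bound holds for the absolute value. ∎

Let $\eta=\min\{\eta_0,\ \delta/2\tau,\ (T_f-\delta)/2\tau\}$. For small $\varepsilon$, the bound $S_n(1)\le\eta$ implies (5). By Lemma 1, if this bound holds before cycle $n$, then
$$S_n(1)\le S_n(2^k)+Kk\sqrt\varepsilon\qquad\text{for all }k. \tag{11}$$

**Proof of Theorem 1(a).** The torus has diameter at most $K_1L$, so $S_n(2^k)\le K_1L\,2^{-k}S_n(1)$. Take the least $k$ with $2^k\ge2K_1L$. Then (11) gives $S_n(1)\le K\sqrt\varepsilon\ln L\le\eta$ if $c$ is small. Induction on $n$ concludes. ∎

**Proof of Theorem 1(b) and (c).** Under (3) the recursion reads $Z_{n+1}=\alpha Z_n+\beta AZ_n$. The coefficients $\alpha(x),\beta(x)$ are random and positive, but $\lambda=\alpha+\beta/\rho$ is deterministic. (On a directed line, this is the form of the recursion studied by Barraquand and Corwin 2017.) With $f_n=Z_n-\rho AZ_n$, we can write $Z_{n+1}$ in two ways:
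$$Z_{n+1}=\alpha f_n+\lambda\rho AZ_n=\lambda Z_n-\frac\beta\rho f_n .$$
Insert the first expression in the first term of $f_{n+1}=Z_{n+1}-\rho AZ_{n+1}$, and the second expression in the second term. This gives
$$f_{n+1}=\alpha f_n+A(\beta f_n).$$
Since $f_0=1-\rho>0$, we have $Z_n\ge\rho AZ_n$ for all $n$. In particular $Z_n(x)\ge(\rho/C)Z_n(y)$ for neighbours. Hence $|t_n(x)-t_n(y)|\le\tau\ln(C/\rho)$, which proves (c).

It also follows that $Z_n\ge\rho^jP^jZ_n$ for all $j$. On $\mathbb Z^d$, the local central limit theorem gives $P^{r^2}(x,x+rv)\ge r^{-d}/K$. Therefore
$$S_n(r)\le r\ln(1/\rho)+K\,\frac{1+\ln r}{r}.$$
Choose first $r=2^k$ and then $\rho_0$ so that the right side is at most $\eta/2$. Then choose $\varepsilon_0$ so that $Kk\sqrt{\varepsilon_0}\le\eta/2$. Induction with (11) proves (b). ∎

### B. Moments of the linear recursion

#### B.1 Hypotheses

Let $1-1/t_r$ be the largest modulus of an eigenvalue of $P$ on functions of mean zero. We work under the hypotheses
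$$\varepsilon\le K,\qquad\sigma\ge\varepsilon/K,\qquad\varepsilon^2G_N\le K,\qquad\varepsilon^2t_r/N\to0,\qquad\kappa_N\to\kappa<1. \tag{H}$$

By (2),
$$\Gamma_x(u)\le K\varepsilon^2(Pu^2)(x). \tag{12}$$
By translation invariance, constants and functions of mean zero are orthogonal for the quadratic form $\sum_x\Gamma_x$. Hence, with $u_j=P^j\mathbf 1_y-1/N$,
$$0\le q_j-\sigma^2/N=\sum_x\Gamma_x(u_j)\le K\varepsilon^2(g_j-1/N). \tag{13}$$

We check (H) in the cases of Theorem 2. On tori, $t_r\le KL^2$, and $G_N$ is bounded for $d\ge3$ and of order $\ln N$ for $d=2$. On expanders, $t_r$ and $G_N$ are bounded. With (13), this settles cases (i) and (iii).

In case (ii) we have $\varepsilon^2\le K/\ln N$, and it remains to identify the limit of $\kappa_N$. Since $\Gamma_x^{1/2}$ is a seminorm, (12) gives
$$\big|\Gamma_x(u)^{1/2}-\sigma|u(x)|\big|^2\le K\varepsilon^2\sum_zP(x,z)\,(u(z)-u(x))^2 .$$
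Apply this to $u_j$ and sum over $x$ and $j$. The right side sums to $2K\varepsilon^2N^{-1}\sum_{\lambda\ne1}(1+\lambda)^{-1}$, where $\lambda\ge1-2p$ runs over the eigenvalues of $P$. So $|\sqrt{\kappa_N}-\sigma\sqrt{G_N}|\le K\varepsilon$, and $\kappa_N\to\kappa$.

From now on, fix $\kappa'\in(\kappa,1)$ and take $N$ large.

#### B.2 Second moments and tails

Let $U_k$ solve the recursion from an initial vector $u$ that is independent of the subsequent noise. Put $\zeta_k=(M_k-P)U_k$. Then
$$U_k=P^ku+\sum_{m<k}P^{k-1-m}\zeta_m. \tag{14}$$
Ordered by $m$ and then by $y$, the $\zeta_m(y)$ are martingale differences with conditional variance $\Gamma_y(U_m)$. So $s_k=E\langle\Gamma(U_k)\rangle$ and $m_k=E\langle U_k^2\rangle$ satisfy
$$s_k=E\langle\Gamma(P^ku)\rangle+\sum_{j<k}q_js_{k-1-j},\qquad m_k=E\langle(P^ku)^2\rangle+\sum_{j<k}g_js_{k-1-j}. \tag{15}$$
Moreover $\langle U_k\rangle$ is a martingale, and its increment from $k$ to $k+1$ has variance $s_k/N$.

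**Lemma 2.** *For each $t$ there is $K_t$ such that, for all $n\le n_t$, all $x$ and all $b\ge0$,*
$$EZ_n(x)^2\le K_t,\qquad\Pr\big(|\ln Z_n(x)|>b\big)\le K_te^{-b}.$$

*Proof.* Take $\gamma=2\sigma^2/(N(\kappa'-\kappa))$. By (13), $\sum_jq_je^{-\gamma(j+1)}\le\kappa'$. Also, $\gamma n_t\le K_t$ and $\sum_{j\le n_t}g_j\le K_t/\varepsilon^2$.

For $u=1$, (15) gives $s_k\le\sigma^2e^{\gamma k}/(1-\kappa')$, and then $m_k\le K_t$ for $k\le n_t$. The upper tail follows from $EZ_n(x)=1$.

For $u=\mathbf 1_y$, the first terms in (15) are $q_k/N$ and $g_k/N$. The same weights give $\sum_{k\le n_t}Ns_k\le K_t$, and therefore
$$\sum_{k\le n_t}Nm_k\le K_t/\varepsilon^2. \tag{16}$$

For the lower tail we use Talagrand's (1995) inequality. Let $\mathcal B$ be an event in a product space with points $\varpi=(\varpi_i)$, and let
$$D(\varpi)=\sup_{\psi\ge0,\ \sum\psi_i^2\le1}\ \inf_{\varpi'\in\mathcal B}\ \sum_{i:\,\varpi_i\ne\varpi_i'}\psi_i .$$
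The inequality states that $\Pr(\mathcal B)\Pr(D\ge z)\le e^{-z^2/4}$.

Here the coordinates are the rows $(y,m)$ of the matrices $M_m$. Write $Z=Z_n(x)$, and let
$$\psi(y,m)=(M_{n-1}\cdots M_{m+1})(x,y)\,Z_{m+1}(y)/Z$$
be the fraction of the path sum $Z$ that uses row $(y,m)$. By (2) and Jensen's inequality, changing a set $I$ of rows multiplies $Z$ by at least $\exp(-2\varepsilon\sum_I\psi)$.

The two factors in the numerator of $\psi$ are independent. By homogeneity, $\sum_yE(M_{n-1}\cdots M_{m+1})(x,y)^2$ equals the term $Nm_{n-1-m}$ of (16). Hence $E[Z^2\sum\psi^2]\le K_t/\varepsilon^2$. The inequalities of Paley–Zygmund and Markov then give an event of probability at least $1/K_t$ on which $Z\ge\frac12$ and $\sum\psi^2\le K_t/\varepsilon^2$.

Take $\mathcal B=\{Z<e^{-b}\}$ with $b>\ln2$. On the event just constructed, $D\ge(b-\ln2)/K_t$. So $\Pr(\mathcal B)\le K_te^{-(b-\ln2)^2/K_t}$, which suffices. ∎

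#### B.3 Estimates on an intermediate time scale

Choose integers with $t_r\ll\ell'\ll\ell\ll N/\varepsilon^2$. The spectral decomposition of $P$ gives $\sum_{j\ge\ell'}(g_j-1/N)\le e^{-2\ell'/t_r}G_N$. With (13), this yields
$$\sum_{j<\ell'}q_j\to\kappa,\qquad\sum_{\ell'\le j<\ell}(q_j+\varepsilon^2g_j)\to0,\qquad\varepsilon^2\sum_{j<\ell}g_j\le K. \tag{17}$$

**Lemma 3.** *(a) The variance $w$ of $\langle Z_\ell\rangle$ satisfies $w\sim\ell\sigma^2/(N(1-\kappa))$. Moreover $\operatorname{Var}Z_\ell(x)\le\sigma^2G_N/(1-\kappa)+o(1)$.*

*(b) There is $\nu>2$ such that $E|\langle Z_\ell\rangle-1|^\nu\le Kw^{\nu/2}$.*

*(c) Start the recursion at cycle $n$ from $u=Z_n-\langle Z_n\rangle$. Uniformly in $n\le n_t$, we have $E\langle U_\ell\rangle^2=o(w)$ and $EU_\ell(x)^2=o(1)$.*

*Proof.* (a) Take $u=1$ in (15). For $k\le\ell$ we have $s_k\le\sigma^2/(1-\sum_{j<\ell}q_j)$. For $k\ge i\ell'$, induction on $i$ gives $s_k\ge\sigma^2\sum_{m\le i}(\sum_{j<\ell'}q_j)^m$. Both claims now follow from (15), (17) and $w=N^{-1}\sum_{k<\ell}s_k$.

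(b) We use an inequality of Rio (2009): if $\nu\ge2$ and $E[Y|X]=0$, then
$$\|X+Y\|_\nu^2\le\|X\|_\nu^2+(\nu-1)\|Y\|_\nu^2 .$$
It extends to vectors with a Euclidean seminorm, by taking the scalar product with an independent Gaussian vector.

Take $u=1$ and $2<\nu\le3$, and put $H=\max_{k<\ell}\|\zeta_k(x)\|_\nu^2/\varepsilon^2$, which is finite. Apply the inequality term by term in (14). For $k\le\ell$,
$$\|Z_k(x)\|_\nu^2\le1+KH,\qquad\|\Gamma_x(Z_k)^{1/2}\|_\nu^2\le\sigma^2+(\nu-1)\kappa'\varepsilon^2H .$$
Since $|\zeta_k|\le K\varepsilon PZ_k$, we have
$$E|\zeta_k(x)|^\nu\le E\big[(K\varepsilon PZ_k(x))^{\nu-2}\,\Gamma_x(Z_k)\big].$$
Hölder's inequality gives, with $K$ independent of $\nu$,
$$H^{\nu/2}\le K^{\nu-2}(1+KH)^{(\nu-2)/2}\big(K+(\nu-1)\kappa'H\big).$$
As $H\to\infty$, the right side divided by the left tends to $K^{3(\nu-2)/2}(\nu-1)\kappa'$. This is less than 1 for $\nu$ close to 2, so $H$ is bounded independently of $N$. A last application of Rio's inequality gives $\|\langle Z_\ell\rangle-1\|_\nu^2\le K\ell\varepsilon^2/N\le Kw$.

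(c) Here $\langle u\rangle=0$, so Lemma 2 gives $E\langle(P^ku)^2\rangle\le K_te^{-2k/t_r}$. By (12) and (15), $s_k\le K_t\varepsilon^2$ for $k\le\ell$.

Let $s_i^*=\max\{s_k:i\ell'\le k\le\ell\}$. Split the sum in (15) at $j=\ell'$ and use (17). This gives $s_{i+1}^*\le\kappa's_i^*+o(\varepsilon^2)$, and hence
$$s_i^*\le K_t\varepsilon^2\kappa'^{\,i}+o(\varepsilon^2).$$
It follows that $E\langle U_\ell\rangle^2=N^{-1}\sum_{k<\ell}s_k=o(\ell\varepsilon^2/N)=o(w)$.

In the formula for $m_\ell$, the terms with $j\le\ell/2$ have $s_{\ell-1-j}=o(\varepsilon^2)$. The other terms have $s_{\ell-1-j}\le K_t\varepsilon^2$. By (17), both groups contribute $o(1)$. Finally, $EU_\ell(x)^2=m_\ell$ by homogeneity. ∎

### C. Proof of Theorem 2

**Slips.** In case (iii) there are none. In cases (i) and (ii), let $\Lambda=2\ln(Nn_t)$. By Lemma 2 and a union bound, with probability tending to 1 we have $|h_n(x)|\le\Lambda$ for all $x$ and all $n\le n_t$.

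Take the least $k$ with $2^k\ge4\Lambda/\eta$. Then $S_n(2^k)\le\eta/2$, and $k\le K\ln\ln(N/\varepsilon)$ for large $N$. So $Kk\sqrt\varepsilon\le\eta/2$ for large $N$. In case (i) this follows by choosing $c$ small, and in case (ii) it follows from $\varepsilon^2\le K/\ln N$.

Induction with (11) gives $S_n(1)\le\eta$ for all $n\le n_t$. By Proposition 1, we may therefore replace $\phi_n$ by $\ln\langle Z_n\rangle$, and $e^{i\omega T_n(x)}$ by $Z_n(x)^{i\omega\tau}$.

**Phase diffusion.** Cut time into blocks of $\ell$ cycles. In block $b$, let $W_k^b$ be the solution restarted from the constant 1. Let $U_k^b$ be the solution restarted from $Z_{b\ell}-\langle Z_{b\ell}\rangle$. By linearity,
$$Z_{b\ell+k}=\langle Z_{b\ell}\rangle\,W_k^b+U_k^b .$$
The variables $Y_b=\langle W_\ell^b\rangle$ are independent and identically distributed, with mean 1 and variance $w\to0$. The number of blocks up to $n_t$ is asymptotic to $t/((1-\kappa)w)$.

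Put $\Pi_{b\ell+k}=Y_0\cdots Y_{b-1}\langle W_k^b\rangle$ for $0\le k\le\ell$. Then $\Delta_n=\langle Z_n\rangle-\Pi_n$ is a martingale, and
$$\Delta_{(b+1)\ell}-\Delta_{b\ell}=\Delta_{b\ell}(Y_b-1)+\langle U_\ell^b\rangle .$$
By Lemma 3(c), $E\Delta_{(b+1)\ell}^2\le(1+2w)E\Delta_{b\ell}^2+o(w)$. Iterating over the $O(1/w)$ blocks and applying Doob's inequality gives $\max_{n\le n_t}|\Delta_n|\to0$ in $L^2$.

Lemma 3(b) is Lyapunov's condition for the variables $Y_b-1$. Their partial sums up to cycle $n_t$ therefore converge to $B_t/\sqrt{1-\kappa}$ as a process, and the sum of their squares converges to $t/(1-\kappa)$ in probability. Doob's inequality and Lemma 3(b) also give $\max_{b,k}|\langle W_k^b\rangle-1|\to0$ in probability.

Expanding the logarithm proves (7) for $\ln\Pi_{n_t}$. The limit of $\Pi$ is strictly positive, so (7) also holds for $\ln\langle Z_{n_t}\rangle$. Tightness of the offsets follows from (7) and Lemma 2.

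**Autocorrelation.** Let $n=n_t$ and $n'=n_{t'}$. Let $W$ and $W'$ be the solutions obtained by running the recursion from the constant 1 during the last $\ell$ cycles before $n$ and $n'$ respectively. Both have the law of $Z_\ell$.

Lemma 3(c) gives $Z_n(x)=\langle Z_{n-\ell}\rangle W(x)+o(1)$ in $L^2$, and likewise at $n'$. By Lemma 2 and (7), the logarithms of both factors are tight. Hence, with an error that tends to zero in probability uniformly in $x$ and $y$,
$$\ln Z_{n'}(y)-\ln Z_n(x)=\ln W'(y)-\ln W(x)+\sum_b\ln Y_b+o(1).$$
The sum runs over the blocks contained in $[n,n'-\ell)$. The finitely many omitted blocks contribute $o(1)$ by the maximal bound above.

The three terms on the right depend on disjoint sets of cycles, so they are independent. The sum is asymptotically Gaussian, with variance $(t'-t)/(1-\kappa)$ and mean equal to minus half of that. Taking characteristic functions at $\omega\tau$ and averaging over $x$ and $y$ gives (8), with $\mathcal A_N=EZ_\ell(x)^{i\omega\tau}$.

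Finally, for every $z>0$,
$$|z^{i\omega\tau}-1|\le(4+2\omega\tau)\,|z-1|, \tag{18}$$
as one sees by treating $|z-1|\le\frac12$ and $|z-1|>\frac12$ separately. With Lemma 3(a), this gives (9). ∎

### D. Proof of Theorem 3

There are no slips, by Theorem 1(b). For fixed $n$, the variable $Z_n(x)$ depends on finitely many rows, so it has the same law as on every sufficiently large torus.

On these tori $G_N\le K$, so (13) gives $\kappa_N\le\frac12$ for small $\varepsilon$. Hypothesis (H) then holds along a subsequence. Letting $N\to\infty$ in (15) and in Lemma 2 gives, uniformly in $n$,
$$\operatorname{Var}Z_n(x)\le K\varepsilon^2,\qquad\Pr\big(|\ln Z_n(x)|>b\big)\le K'e^{-b}. \tag{19}$$

Extend the independent sequence $M_n$ to negative indices. For fixed $k$ and $x$, the quantity $(M_{k-1}\cdots M_{-n}1)(x)$ is a positive martingale in $n$, because $P1=1$. It converges almost surely to a limit $W_k(x)$, which is strictly positive by (19). The field $W$ is stationary in $k$ and $x$.

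The family $(Z_{n+k})_{k\ge0}$ has the same law as $(M_{k-1}\cdots M_{-n}1)_{k\ge0}$. So the field in the theorem converges in law to $\tau\ln W$.

For fixed $n$, the field $Z_n$ is stationary with a finite range of dependence. By the ergodic theorem, the spatial average of $e^{i\omega T_n(x)}$ is almost surely $F_n=EZ_n(0)^{i\omega\tau}$. This tends to $EW_0(0)^{i\omega\tau}$, and (18) with (19) gives $|F_n-1|\le K\varepsilon$. ∎
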